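# How early can acceleration of unknown shape be detected? A sharp limit for expanding windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Acceleration in global temperature is tested again each time the record grows, and the date of first detection changes with the trend specification. This leaves two questions: how early can any procedure detect acceleration, and how much time do the usual tests lose? We answer both asymptotically for convex trends of unknown shape. The errors are stationary and Gaussian, with a known spectral density that is continuous, positive and largest at frequency zero.

Measure accumulated acceleration by the squared distance of the trend from the best-fitting line, divided by the long-run variance. Over $T$ observations, and at a fixed family-wise error rate, detection can be guaranteed by the date at which this distance reaches $c\log T$ if $c>c_*$. No procedure can guarantee it if $c<c_*$. The constant exceeds the Bonferroni value of two. It solves $c/2-C(c)=1$, where $C$ is the capacity of a Gaussian channel with convex inputs, and $2.3<c_*<3$. Even with independent errors, the likelihood ratio test against convex trends does not attain it.

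We then measure the loss in time. Suppose that the trend leaves a long linear stretch along any convex path, with an optimal detection delay that diverges but is at most $T^{1-\epsilon}$. A scan for a single break in slope comes within 2% of the optimal delay for an observer who knows the path but not its onset. For this scan, 2% cannot be replaced by 1.3%. For a departure that is a fixed power of time, one-sided quadratic, linearithmic and free-curvature statistics with known variance need a delay polynomial in $T$, while the optimal delay is a power of $\log T$.

## 1 Introduction

Recent analyses of global mean surface temperature disagree on whether the warming rate has increased. Beaulieu et al. [1] found no detectable surge, whereas Foster and Rahmstorf [2] reported significant acceleration. The estimated size of the acceleration also depends on the restrictions placed on the trend [3].

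Vera-Valdés [4] recast this disagreement as a question about dates. He asked when acceleration becomes detectable and how much that date depends on the test. His procedure fits linearithmic, quadratic and free-curvature trends over expanding windows and corrects for the repeated testing. He prefers these specifications to break tests, which he shows will report a break when the trend is smoothly curved. A comparison among specifications cannot, however, show how much earlier some other procedure could have rejected. That requires a bound over all procedures.

Two difficulties are involved, and they have mostly been studied separately. The first is the unknown shape. At a single date, linearity can be tested against convexity by likelihood ratio [5]. For monotone alternatives, a squared separation of order $\sqrt{\log T}$ is necessary and sufficient [6]. The same order suffices for convex trends, by Lemma 2 of the Supplementary Material (SM).

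The second difficulty is the unknown date. When a signal of given form is sought at $T$ positions, the critical squared separation is $2\log T$ [7, 8]. Sequential optimality theory covers known or parametric changes [9], including changes that grow over time [10]. Scans for a change in slope are studied in [11]. Convex programming gives near-optimal detectors for convex classes of signals [12], and delays of optimal logarithmic order are available for mean changes in dependent series [13]. To our knowledge, the sharp limit has not been determined when both the date and the convex shape are unknown.

Since $\sqrt{\log T}$ is negligible next to $\log T$, one might expect the combined limit to be $2\log T$. We show that it is strictly larger and identify its constant. We then show that a simple break scan loses at most 2% in delay against every convex departure from a long linear stretch.

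The proofs borrow several ideas. The optimal test rests on Csiszár's information projection [14]. The impossibility result uses a second moment truncated at every scale, as in Gaussian multiplicative chaos [15], and resembles the search for a path in a tree [16]. A balance between divergence and timing uncertainty also governs asynchronous communication [17].

## 2 Methods

### 2.1 Trend specification

We observe
$$x_t=h_t+\varepsilon_t,\qquad t=1,\ldots,T,$$
where any control variables are taken to have been removed. The null hypothesis is that $h$ is linear. The alternative is that $h$ is convex, so that the warming rate never decreases. This includes the accelerating specifications of [4] and any number of upward breaks in slope.

Throughout, $\varepsilon$ is a centred stationary Gaussian sequence with known spectral density $f/(2\pi)$. We assume that $f$ is continuous and that
$$0<f(\omega)\le f(0)=:\sigma^2 .\tag{1}$$
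Thus $\sigma^2$ is the long-run variance. Independent errors satisfy (1), as do the ARMA(1,1) errors fitted in [4].

The acceleration accumulated by date $n$ is
$$\Lambda_n(h)=\frac1{\sigma^2}\min_{a,b}\sum_{t=1}^n(h_t-a-bt)^2 .$$
It is nondecreasing in $n$ and refers to no functional form.

### 2.2 Dating detection

A *monitor* is a possibly randomised stopping time $\tau$, the first date at which linearity is rejected. It has level $\alpha$ if $P_h(\tau\le T)\le\alpha$ for every linear $h$. We fix $\alpha\in(0,1)$.

We ask that the monitor reject no more than $w$ periods after the accumulated acceleration reaches $\lambda$. Its guaranteed power is
$$\operatorname{Pow}_T(\tau;\lambda,w)=\inf\{P_h(\tau\le n+w):\ h\text{ convex},\ n+w\le T,\ \Lambda_n(h)\ge\lambda\}.$$
The case $w=0$ is detection in real time.

### 2.3 The information in a convex trend

Let $r>0$ measure time backwards from the end of a window. A break in slope $k$ periods before the end, scaled to unit norm in $L^2(0,\infty)$, is
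$$\psi_k(r)=\sqrt3\,k^{-3/2}(k-r)_+ .$$
Let $\mathcal K_\ell$ be the cone of nonnegative combinations of the $\psi_k$ with $1\le k\le e^\ell$.

For a random signal $H$, let $I(H)$ be the mutual information, in nats, between $H$ and its observation in standard white noise. Define
$$C_\ell(\lambda)=\sup\{I(H):H\in\mathcal K_\ell,\ E\|H\|^2\le\lambda\}.$$

**Lemma 1.** *The limit $C(c)=\lim_{\ell\to\infty}C_\ell(c\ell)/\ell$ exists for every $c\ge0$ and is concave. The equation*
$$K(c):=\frac c2-C(c)=1\tag{2}$$
*has a unique solution $c_*$, and $2.3<c_*<3$. Moreover, $K<1$ below $c_*$ and $K>1$ above it.*

All proofs are in the SM.

## 3 Results

### 3.1 From what date can detection be guaranteed?

**Theorem 1.** *Assume (1). Let $w_T\ge0$ be integers with $\log(1+w_T)/\log T\to\gamma\in[0,1)$, and put $\lambda_T=c(1-\gamma)\log T$.*

*(a) If $c>c_*$, there are level-$\alpha$ monitors with $\operatorname{Pow}_T(\tau_T;\lambda_T,w_T)\to1$.*

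*(b) If $c<c_*$, every sequence of level-$\alpha$ monitors satisfies $\limsup_T\operatorname{Pow}_T(\tau_T;\lambda_T,w_T)\le\alpha$.*

The real-time limit is therefore $c_*\log T$. Below it, some convex trend is detected no more often than the nominal level. The constant is the same for all errors satisfying (1). The horizon need not be fixed in advance: the SM gives a single open-ended monitor with threshold $c\log n$ at date $n$, for any $c>c_*$.

Equation (2) has a direct reading. A known trend with energy $c$ per unit of logarithmic time supplies log-likelihood at rate $c/2$. When its shape is unknown, as much as $C(c)$ of this is spent on learning the shape. Each unit of logarithmic time also multiplies the number of distinguishable end dates by $e$, which costs one further unit. Detection can be guaranteed when the supply exceeds the two costs together.

### 3.2 Does the likelihood ratio attain the limit?

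With independent errors, the likelihood ratio statistic of [5] on the first $n$ observations is
$$W_n=(\mathrm{RSS}^{\rm linear}_n-\mathrm{RSS}^{\rm convex}_n)/\sigma^2 .$$
It amounts to choosing the most significant convex specification in each window.

**Theorem 2.** *Let the errors be independent $N(0,\sigma^2)$. There is an absolute constant $c_{\rm LR}>c_*$ with the following property. For any deterministic critical values such that $\tau_T=\min\{n:W_n>z_{n,T}\}$ has level $\alpha$,*
$$\limsup_T\operatorname{Pow}_T(\tau_T;c_{\rm LR}\log T,0)\le\alpha .$$

No correction for multiple testing therefore makes the best-fitting specification optimal. The monitor of Theorem 1 averages the likelihood over shapes instead.

### 3.3 How much time do the usual tests lose?

The hardest trends in Theorem 1 steepen rapidly near the end of the window, so a large loss in $\Lambda_n$ need not mean a long wait. We now measure the wait itself.

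A *profile* is a nonzero convex sequence $p$ with $p_t=0$ for $t\le0$. It may depend on $T$. Write $P_\nu$ for the law of the data when $h_t$ is a fixed line plus $p_{t-\nu}$, with integer onset $\nu\in[T/4,T/2]$. Define
$$D=\min\Big\{d\ge1:\ \sum_{t=1}^dp_t^2\ge2\sigma^2\log(T/d)\Big\}.\tag{3}$$
This is the benchmark delay for an observer who knows the profile but not the onset.

Let $L=\log T$. Let $R_n$ remove the least-squares line from the first $n$ observations, and let $u_k$ be the sequence $(t-k)_+$. The statistic for an upward break at $k$ is
$$Z_{k,n}=\frac{\langle R_nu_k,x\rangle}{\sigma\|R_nu_k\|}.$$
We use scale-dependent critical values on a sparse grid, following [7, 18]. Let $q_i$ be the largest power of two not exceeding $\max(1,2^i/L)$. Scale $i\ge0$ consists of the pairs $(k,n)$ of multiples of $q_i$ with $k\ge\max(2,n/2)$ and $2^i\le n-k<2^{i+1}$. The *break scan* $\tau_{\rm S}$ stops at the first $n$ for which some such pair has
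$$Z_{k,n}>z_i:=\Big(2\log\frac{8L^3T}{\alpha2^i}\Big)^{1/2}.$$

**Theorem 3.** *Assume (1). The break scan has level $\alpha$. Consider any sequence of profiles with $D\to\infty$ and $D\le T^{1-\epsilon}$ for some fixed $\epsilon>0$.*

*(a) Uniformly in $\nu$, $P_\nu(\tau_{\rm S}\le\nu+1.02D)\to1$.*

*(b) For every $\eta\in(0,1)$ and every sequence of level-$\alpha$ monitors, even ones that depend on the profile, the average over $\nu$ of $P_\nu(\tau\le\nu+(1-\eta)D)$ is at most $\alpha+o(1)$.*

*(c) For some such sequence of profiles, $P_\nu(\tau_{\rm S}\le\nu+1.013D)\le\alpha+o(1)$ uniformly in $\nu$.*

The single-break model is misspecified for almost all of these profiles, yet it costs at most 2% of the delay.

Curvature fitted over the whole window behaves differently. Following [4], let $g_\delta(t)=(t^\delta-t)/(\delta-1)$, with $g_1(t)=t\log t$. A *curvature monitor* stops when
$$\sup_{\delta\in\Delta}\frac{\langle R_ng_\delta,x\rangle}{\sigma\|R_ng_\delta\|}$$
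exceeds a deterministic critical value, where $\Delta\subset[1,10]$ is given. The choices $\{1\}$, $\{2\}$ and $[1,10]$ give one-sided, known-variance tests for the three specifications of [4].

**Theorem 4.** *Assume (1). There is a constant $A$, depending only on $f$, such that the following holds for large $T$. For every level-$\alpha$ curvature monitor, every profile, every $\nu\in[T/4,T/2]$ and every $d\le T/2$,*
$$P_\nu(\tau\le\nu+d)\le\alpha+AT^{-1/2}\sum_{t=1}^dp_t .$$

For $p_t=\beta t_+^{a}$, with $\beta>0$ and $a\ge1$ fixed, a curvature monitor thus needs a delay of order at least $T^{1/(2a+2)}$. The break scan needs a delay of order $(\log T)^{1/(2a+1)}$.

## 4 Discussion and implications

On the first question, the date by which acceleration of any shape can be detected is, to first order, the date at which $\Lambda_n$ reaches $c_*\log T$. Ignorance of the shape is negligible on this scale in a single test. Under repeated testing it raises the Bonferroni threshold by between 15% and 50%.

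On the second question, what matters after a long linear stretch is whether the test can concentrate on the recent past. A break scan can, and is then nearly optimal for every convex departure. This complements the result of [4] that break tests reject under smooth curvature. That sensitivity makes the fitted break an unreliable estimate of the onset, but it makes the alarm timely. Whole-window tests remain natural when the curvature is spread over the whole record, a case that Theorems 3 and 4 do not cover.

The results are first-order limits in $\log T$, and we do not re-date the temperature record. The procedures assume Gaussian errors with known covariance, although the impossibility statements apply all the more when the covariance is unknown. We have no closed form for $c_*$. The optimal monitor is defined by a convex optimisation whose computational cost we have not studied.

## Supplementary Material

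### Theoretical background

Every convex sequence is a line plus a nonnegative combination of the $u_k$. For $k\le k'$, integration gives
$$\rho(k,k'):=\langle\psi_k,\psi_{k'}\rangle=\tfrac12y(3-y^2),\qquad y=\sqrt{k/k'}.\tag{4}$$
This is increasing in $y\in(0,1]$.

A monitor may add independent Gaussian noise to the data, which gives two reductions.

* By (1), it can turn the errors into white noise of variance $\sigma^2$. It suffices to prove Theorem 1(a) for that case.
* Fix $\sigma_1<\sigma$. For $\phi<1$ close enough to one, continuity and positivity of $f$ give
$$f_1(\omega):=\sigma_1^2(1-\phi)^2/|1-\phi e^{i\omega}|^2\le f(\omega).$$
It therefore suffices to prove impossibility results for these AR(1) errors, keeping the original $\sigma$ in $\Lambda_n$ and in (3). A trend with $h_1=0$ shifts their standardised innovations by
$$(h_t-\phi h_{t-1})/\{(1-\phi)\sigma_1\}.\tag{5}$$
For independent errors we take $\phi=0$ and $\sigma_1=\sigma$.

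Part (i) of the next lemma is classical. Part (ii) adapts the geometric blocking commonly used for monotone sequences.

**Lemma 2.** *(i) If $h,h'$ are convex, then $\langle R_nh,R_nh'\rangle\ge0$.*

*(ii) There is a subspace $V_n$ of dimension $O(\log n)$, orthogonal to all lines, such that $\|P_{V_n}h\|^2\ge a_0\|R_nh\|^2$ for every convex $h$. Here $P_{V_n}$ is the orthogonal projection and $a_0>0$ is absolute.*

*Proof.* Put $v=R_nh$, which is convex, and suppose that $v\neq0$.

For (i), the set $\{v<0\}$ is an interval. Subtract from $h'$ its chord over that interval, or a supporting line if the interval is a point. The result is nonpositive on the interval and nonnegative outside it, so its inner product with $v$ is nonnegative. Since $v$ is orthogonal to lines, (i) follows.

For (ii), halve $\{1,\ldots,n\}$ and keep halving the two outermost blocks until they are singletons. This gives $O(\log n)$ blocks, with neighbouring lengths in bounded ratio.

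For an interior block, let $m$ be the largest absolute average of $v$ over that block and its two neighbours. By convexity, each value $v_t$ is no larger than all earlier values or no larger than all later values. Hence $v\le m$ on the block. There, $m-v$ is nonnegative and concave with average at most $2m$, so its maximum is at most $6m$. Thus $|v|\le5m$ on the block.

Summing over blocks shows that the projection of $v$ on blockwise constant sequences retains a fixed fraction of $\|v\|^2$. Take $V_n$ to be the image of those sequences under $R_n$. Applying $R_n$ preserves their inner products with $v$ and does not increase their norms. ∎

At a single date, the chi-square test on $V_T$ is therefore consistent whenever $\Lambda_T/\sqrt L\to\infty$.

We use the following standard facts about Gaussian channels [19, 20].

* **(I1)** The Kullback–Leibler divergence of the law of $H$ plus noise from that of pure noise is $\frac12E\|H\|^2-I(H)$. In particular, $I(H)\le\frac12E\|H\|^2$. In dimension $J$ we also have $I(H)\le\frac J2\log(1+E\|H\|^2)$.
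* **(I2)** A linear contraction cannot increase $I$. Information is subadditive over orthogonal components of the signal, and concave in the law of $H$. The function $s\mapsto I(\sqrt sH)$ is nondecreasing and concave.
* **(I3)** For $0<\eta<1$, we have $I(H+H')\le I(H)/(1-\eta)+E\|H'\|^2/(2\eta)$.

The third follows from the first two, because $H+H'$ is a contraction of the pair $(H/\sqrt{1-\eta},H'/\sqrt\eta)$. It implies that finitely valued signals suffice in the definition of $C_\ell$.

The next lemma places independent signals at successive time scales.

**Lemma 3.** *Let $H$ take finitely many values in $\mathcal K_B$. Let $G\ge2$ and $b=B+G$. Let $H_i$ be independent, with $H_i$ distributed as $r\mapsto e^{-ib/2}H(e^{-ib}r)$. Put $S=\sum_{i=i_0}^{i_1}H_i$, $N=i_1-i_0+1$ and $\epsilon_G=4/(e^{G/2}-1)$. Then*
$$\sum_i\|H_i\|^2\le\|S\|^2\le(1+\epsilon_G)\sum_i\|H_i\|^2,$$
$$I\big(S\,1_{\{r>e^{i_0b-G}\}}\big)\ge N\,I\big(H\,1_{\{r>e^{-G}\}}\big)\ge N(1-4e^{-G})I(H).$$

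*Proof.* A linear function $v$ on $(0,a)$ satisfies $\sup v^2\le4a^{-1}\int_0^av^2$. Each $H_i$ is linear on $(0,e^{ib})$ and vanishes beyond $e^{ib+B}$. For $i<j$, Cauchy–Schwarz therefore gives
$$0\le\langle H_i,H_j\rangle\le2e^{-(j-i)G/2}\|H_i\|\|H_j\|.\tag{6}$$
Summing proves the first display.

For the second, apply the chain rule for mutual information in decreasing order of $i$. Given the $H_j$ with $j>i$, subtract them and keep only the observations on $r>e^{ib-G}$. The $H_j$ with $j<i$ vanish there, so each term is at least $I(H1_{\{r>e^{-G}\}})$.

Finally, truncation to $r>e^{-G}$ retains at least a fraction $1-4e^{-G}$ of the squared norm of every function in the linear span of $\mathcal K_B$. Hence $(1-4e^{-G})^{1/2}H$ is a contraction of the truncated signal, and (I2) applies. ∎

### The constant $c_*$

*Proof of Lemma 1.* By (I2), each $C_\ell$ is nondecreasing and concave, with $C_\ell(0)=0$. Apply Lemma 3 with $i_0=0$ and $N=\lfloor\ell/b\rfloor$, and divide $S$ by $(1+\epsilon_G)^{1/2}$. This gives
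$$\liminf_{\ell\to\infty}\frac{C_\ell(c\ell)}\ell\ge\frac{1-4e^{-G}}{1+\epsilon_G}\,\frac{C_B(cB)}{B+G}.$$
Taking $G=\sqrt B$ and the upper limit in $B$ shows that $C(c)$ exists. It is concave and at most $c/2$, so $K$ is convex with $K(0)=0$. The remaining claims follow once we show that $K(2.3)<1<K(3)$.

*Lower bound on $c_*$.* In Lemma 3 take $B=0$, $G=\log9$ and $H=\sqrt{19}\,\xi\psi_1$, with $\xi$ Bernoulli of mean $1/5$. By (4), $\sum_{j\in\mathbb Z}\rho(1,9^j)=32/13$. Hence
$$E\|S\|^2\le19N\Big(\frac4{25}+\frac1{25}\cdot\frac{32}{13}\Big)<2.3\,N\log9 .$$
Observing $H1_{\{r>1/9\}}$ is equivalent to observing $a\xi+N(0,1)$, with $a^2=19(8/9)^3$. The binary entropy $\mathsf h$ satisfies $\mathsf h(\pi)\le\log(1+2\sqrt{\pi(1-\pi)})$, the right side being the Rényi entropy of order $1/2$. Apply this to the posterior probability of $\xi=1$ and use Jensen's inequality:
$$I(H1_{\{r>1/9\}})\ge\mathsf h(1/5)-\log\big(1+\tfrac45e^{-a^2/8}\big)>0.359 .$$
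Thus $C(2.3)\ge0.359/\log9>0.16$, and $K(2.3)<0.99$.

*Upper bound on $c_*$.* The map $H\mapsto\tilde H(u)=e^{-u/2}H(e^{-u})$ is unitary. It sends $\psi_k$ to $\kappa(u+\log k)$, where
$$\kappa(u)=\sqrt3(e^{-u/2}-e^{-3u/2})1_{\{u>0\}}.$$
For $H\in\mathcal K_\ell$, the function $\tilde H$ vanishes on $u<-\ell$. Its restriction to $u>0$ lies in a two-dimensional space, and so carries information $O(\log\ell)$ when $E\|H\|^2\le c\ell$.

By Duncan's theorem [21], the information on $[-\ell,0]$ is half the integrated mean squared error of the best causal estimate of $\tilde H$. We bound it using the causal filter $\chi(u)=\frac32e^{-2u}1_{\{u>0\}}$. Its noise variance is at most $\|\chi\|^2=9/16$. For the bias,
$$(\kappa-\chi*\kappa)(u)=2\sqrt3(e^{-3u/2}-e^{-2u})1_{\{u>0\}} .$$
With $y$ as in (4), the translates of this function by $\log k$ and $\log k'$ have inner product $(4y^3-3y^4)/7$. Moreover,
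$$\tfrac12y(3-y^2)-(4y^3-3y^4)=\tfrac32y(1-y)^2(1+2y)\ge0 .$$
The coefficients of $H$ are nonnegative, so $\|\tilde H-\chi*\tilde H\|^2\le\|H\|^2/7$. It follows that $C(c)\le c/14+9/32$, and hence $K(3)\ge9/7-9/32>1$. ∎

### Attaining the limit

*Proof of Theorem 1(a).* We may take the errors to be independent $N(0,1)$. Fix $c_1\in(c_*,c)$. Put $q=\lfloor w_T/2\rfloor+1$ and $\ell=\log(T/q)=(1-\gamma+o(1))L$. The monitor combines two families of tests.

*Step 1: tests for older curvature.* Let $\mathcal N$ consist of the integers $\lceil(1+1/L)^i\rceil\le T$, $i\ge0$. It has $O(L^2)$ elements. At each $m\in\mathcal N$, perform the chi-square test on $V_m$ at level $\alpha/(2|\mathcal N|)$. Its critical value is $\dim V_m+O(\sqrt{L\log L})$. By Lemma 2(ii), it rejects with probability tending to one, uniformly over $m$ and over convex $h$ with $\Lambda_m(h)\ge L^{3/4}$.

*Step 2: tests for recent curvature.* For each multiple $n\le T$ of $q$, let $\Theta_n\subset\mathbb R^n$ consist of the nonnegative combinations $v$ of the $u_k$ with $q\le n-k\le2n/L$, normalised by $\|v\|^2=c_1\ell$. This set is compact. If it is empty, no test is made.

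Otherwise, choose the prior $\pi_n$ on $\Theta_n$ that minimises the divergence of the mixture $\int N(R_nv,\mathrm{Id})\,\pi_n(dv)$ from $N(0,\mathrm{Id})$. A minimiser exists by lower semicontinuity. Call the minimum $\mathcal D_n$. Reject when
$$M_n(x):=\int\exp\big(\langle R_nv,x\rangle-\tfrac12\|R_nv\|^2\big)\,\pi_n(dv)\ge2e^\ell/\alpha .$$
Under a linear trend, $EM_n=1$. There are at most $e^\ell$ such tests, so the two families together have level $\alpha$.

*Step 3: the size of $\mathcal D_n$.* Let $v$ be any random element of $\Theta_n$, indexed backwards by $r=n-t$. Its linear interpolant is nonnegative, nonincreasing and convex, with squared $L^2$ norm at most $c_1\ell$. After a unitary dilation, the interpolant lies in $\mathcal K_\ell$. Its cell averages $\bar v_r=(v_r+v_{r+1})/2$ are a contraction of it, so $I(\bar v)\le C_\ell(c_1\ell)$.

Convexity gives $0\le v_r-v_{r+1}\le v_0/(r+1)$. Hence $\sum_{r\ge J}(v_r-\bar v_r)^2\le c_1\ell/J$. Treating the first $J$ coordinates separately, (I1)–(I3) give
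$$I(v)\le\frac J2\log(1+c_1\ell)+\frac{C_\ell(c_1\ell)}{1-\eta}+\frac{c_1\ell}{2\eta J}.$$
With $J=\lceil L^{1/2}\rceil$ and $\eta=L^{-1/4}$, the right side is $(C(c_1)+o(1))\ell$.

Each $v$ is supported on at most $2n/L$ dates, and each date has leverage at most $4/n$ in the linear fit. Thus $\|R_nv\|^2\ge(1-8/L)c_1\ell$. Since $I(R_nv)\le I(v)$, (I1) yields
$$\mathcal D_n\ge(K(c_1)-o(1))\ell\quad\text{uniformly in }n .$$

If $P^*$ minimises $\mathrm{KL}(\cdot\|P_0)$ over a convex family, then every member $P$ satisfies $\mathrm{KL}(P\|P_0)\ge\mathrm{KL}(P\|P^*)+\mathrm{KL}(P^*\|P_0)$ [14]. Taking $P=N(R_nv,\mathrm{Id})$ gives
$$E\log M_n(v+\varepsilon)\ge\mathcal D_n\quad\text{for every }v\in\Theta_n .$$
The function $\log M_n$ is $\sqrt{c_1\ell}$-Lipschitz, so its variance is at most $c_1\ell$. As $K(c_1)>1$, the test rejects with probability tending to one, uniformly over $n$ and $v\in\Theta_n$. By Lemma 2(i), adding a convex sequence to the trend can only increase $M_n$.

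*Step 4: every convex trend is covered.* Suppose that $\Lambda_{n_0}(h)\ge\lambda_T$ and $n_0+w_T\le T$. Choose a multiple $n$ of $q$ in $[n_0+q-1,n_0+2q-2]$, so that $n\le n_0+w_T$. Choose $m\in\mathcal N$ with $0\le d:=n-m\le n/L$.

If $\Lambda_m(h)\ge L^{3/4}$, Step 1 applies. Otherwise $d\ge1$. Write $h$ as a line plus $\sum_k\mu_ku_k$. Split the terms with $k<n_0$ into $h^{\rm old}$, with $k\le m-d$, and $h^{\rm new}$, with $k>m-d$. Then $\Lambda_n(h^{\rm old}+h^{\rm new})\ge\lambda_T$.

Subtract from $h^{\rm old}$ its least-squares line on $[1,m]$. The remainder is linear on $[m-d,m+d]$. Its sum of squares on $(m,m+d]$ is therefore at most an absolute multiple of that on $[m-d,m]$. Together with Lemma 2(i), this gives
$$\Lambda_n(h^{\rm old})=O(\Lambda_m(h^{\rm old}))=O(\Lambda_m(h))=o(L).$$
Hence $\|h^{\rm new}\|^2\ge(c-o(1))\ell>c_1\ell$ on $[1,n]$. Its breaks satisfy $q\le n-k\le2n/L$. On $[1,n]$, the trend $h$ is thus an element of $\Theta_n$ plus a convex sequence, and Step 3 applies. ∎

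The proof is unchanged if $\alpha$ is replaced by a level of order $L^{-2}$. Run the monitors with $w=0$ for all large horizons $T=2^j$, at levels $\alpha/\{j(j+1)\}$, and stop at the first rejection. This gives the open-ended monitor mentioned in Section 3.1.

### The limit cannot be improved

*Proof of Theorem 1(b).* We work with the AR(1) errors of (5), and write $P_0$ for the law with zero trend.

*Step 1: a random convex trend.* Fix $c_1\in(c,c_*)$. Take $B$ large, $G=\sqrt B$ and $b=B+G$. Choose a finitely valued $H\in\mathcal K_B$ with $E\|H\|^2=c_1B$ and $I(H)\ge C_B(c_1B)-1$. Since $K(c_1)<1$, for large $B$ we have
$$\tfrac12(1+\epsilon_G)c_1B-(1-4e^{-G})I(H)\le b .\tag{7}$$
Fix $B$ large, $\eta>0$ small and $\sigma_1$ close to $\sigma$, so that also
$$(\sigma_1/\sigma)^2c_1(B/b)(1-\gamma-2\eta)>c(1-\gamma).\tag{8}$$
Implied constants below may depend on these choices.

Let $S$ be as in Lemma 3, using all $i$ with $T^{\gamma+\eta}\le e^{ib}\le T^{1-\eta}$. It vanishes beyond $U=\lceil e^{i_1b+B}\rceil$, which is of order $T^{1-\eta}$. For $T/2<n\le T$, set $h_t=\sigma_1S(n-t)$ for $t\le n$, and continue linearly. This trend is convex. Let $Q_n$ be the resulting law of the data, averaged over $S$.

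We have $\sup S^2=O(T^{-\gamma-\eta})$, so the last $w_T$ dates before $n$ contribute $o(1)$ to the sum of squares. Removing a line changes that sum by a fraction $O(U/T)$. Lemma 3, the law of large numbers and (8) therefore give, uniformly in $n$,
$$\Pr\{\Lambda_{n-w_T}(h)\ge\lambda_T\}\to1 .\tag{9}$$

*Step 2: evidence accumulates slowly.* Let $M^n_t$ be the likelihood ratio of $Q_n$ to $P_0$ on the first $t$ observations. It is a $P_0$-martingale and equals one for $t\le n-U$.

By (5), the innovation at date $n-r$ is shifted by
$$v_r=\{S(r)-\phi S(r+1)\}/(1-\phi).$$
Each $H_i$ has slope $O(e^{-3ib/2})$ on a support of length $O(e^{ib})$. The step function $v_{\lfloor r\rfloor}$ is therefore within $O(T^{-\eta})$ of $S$ in $L^2$.

At $d=\lceil e^{ib-G}\rceil$, the data up to $n-d$ involve only the components $H_j$ with $j\ge i$. By (I1), (I3), Lemma 3 and (7),
$$E_{Q_n}\log M^n_{n-d}\le(i_1-i+1)b+o(L).$$
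The same calculation gives the bound for $i=i_0$ when $d=0$. Divergence increases with the number of observations, so uniformly in $0\le d\le U$,
$$E_{Q_n}\log M^n_{n-d}\le\log\frac{T^{1-\eta}}{d+1}+o(L).\tag{10}$$

Under $Q_n$ we may write
$$\log M^n_{n-d}=\log E_{v'}\exp\big(\langle v',v+Z\rangle-\tfrac12\|v'\|^2\big).$$
Here $v'$ is an independent copy of $v$, the vector $Z$ is standard normal, and inner products run over $r\ge d$. This expression is $O(\sqrt L)$-Lipschitz in $Z$. By (6), replacing one of the $O(L)$ independent components of $v$ changes it by $O(1)$. Gaussian concentration and the bounded differences inequality show that it exceeds its mean by $\eta L/8$ with probability $O(e^{-aL})$, for some $a>0$.

A union bound and (10) now show that, with $Q_n$-probability tending to one,
$$M^n_{n-2^j+1}\le T^{1-3\eta/4}2^{-j}\quad\text{whenever }1\le2^j\le U+1 .\tag{11}$$
To fill the gaps between these dates, use a change of measure and the martingale maximal inequality:
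$$Q_n\big(\max_{s\le t}M_s^n>y,\ M^n_t\le y'\big)\le y'P_0\big(\max_{s\le t}M^n_s>y\big)\le y'/y .$$
Apply this at $t=n-2^j+1$, with $y=T^{1-\eta/2}2^{-j-1}$ and $y'$ the bound in (11). Summing over the $O(L)$ values of $j$ shows that the event
$$\mathcal E_n=\Big\{M^n_{n-d}\le\frac{T^{1-\eta/2}}{d+1}\ \text{ for all }0\le d\le U\Big\}$$
has $Q_n$-probability tending to one, uniformly in $n$.

*Step 3: averaging over the date.* Let $X$ be the average of $M^n_n1_{\mathcal E_n}$ over $T/2<n\le T$. Then $E_0X\to1$.

Take $n'=n+d$ with $0\le d\le U$. Keep only the restriction that $\mathcal E_{n'}$ places on date $n$, and condition on the first $n$ observations. The martingale property gives
$$E_0\big[M^n_nM^{n'}_{n'}1_{\mathcal E_{n'}}\big]\le E_0\Big[M^n_nM^{n'}_n1\Big\{M^{n'}_n\le\frac{T^{1-\eta/2}}{d+1}\Big\}\Big]\le\frac{T^{1-\eta/2}}{d+1}.$$
For $d>U$ the left side is at most one, because $M^{n'}_n=1$. Consequently
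$$E_0X^2\le1+O(T^{-\eta/2}L),$$
and $X\to1$ in $L^2(P_0)$.

For any level-$\alpha$ monitor, the average over $n$ of $Q_n(\tau\le n)$ is therefore at most
$$E_0[X1_{\{\tau\le T\}}]+o(1)\le\alpha+o(1).\tag{12}$$
By (9), some $n$ and some convex $h$ with $\Lambda_{n-w_T}(h)\ge\lambda_T$ have $P_h(\tau\le n)\le\alpha+o(1)$. ∎

### The likelihood ratio monitor

*Proof of Theorem 2.* Take $\sigma=1$. Use the preceding construction with $w_T=0$, $\phi=0$, $\sigma_1=1$ and $2.3<c<c_1<c_*$. We show that its trends inflate $W_n$ by more than their energy, which forces the critical values up.

*Step 1: the trends have many breaks.* For $H=\sum_k\mu_k\psi_k$, call $|\mu|=\sum_k\mu_k$ its mass. For large $B$, the chosen signal has $I(H)\ge0.15B$ and $E\|H\|^2\le3B$.

Let $Z$ be white noise, and let $H^{(s)}$ be a posterior draw of $H$ given $\sqrt sH+Z$. It has the same law as $H$. By [20], $I(H)$ is half the integral over $s\in(0,1)$ of the minimum mean squared error. Gaussian integration by parts turns this into
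$$I(H)=\frac12\int_0^1s^{-1/2}E\langle H^{(s)},Z\rangle\,ds .$$

Let $m_j$ be the mass on $k\in[e^j,e^{j+1})$, and let $Z_j^*$ be the supremum of $\langle\psi_k,Z\rangle$ there. By (4), $\sum_jm_j^2\le\|H\|^2/\rho(1,e)$. The $Z_j^*$ are suprema of a continuous Gaussian process that is stationary in $\log k$. They therefore have a common law with finite second moment. For $y>0$, Cauchy–Schwarz gives
$$I(H)\le yE|\mu|+\Big\{\frac{3B(B+1)}{\rho(1,e)}E(Z_0^*-y)_+^2\Big\}^{1/2}.$$
A large absolute $y$ makes the last term at most $0.05B$, so $E|\mu|\ge0.1B/y$.

Take $B$ large and $\eta$ small. By the law of large numbers, with probability tending to one the trend satisfies $cL\le\Lambda_n\le4L$, and $S$ has mass at least $a_1L$. Here $a_1\in(0,1)$ is absolute. In particular, it does not depend on $c$.

*Step 2: the statistic under these trends.* Let $\Pi_n$ be the projection on the cone $\{R_nh:h\text{ convex}\}$, so that $W_n=\|\Pi_nx\|^2$. Its null mean $\delta_n$ is $O(L)$, because the cone of convex sequences has statistical dimension $O(\log n)$ [22]. Since $\|\Pi_n\varepsilon\|$ is 1-Lipschitz, $\|\Pi_n\varepsilon\|^2=\delta_n+O_p(\sqrt L)$.

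We have $W_n\ge2\langle u,x\rangle-\|u\|^2$ for every $u$ in the cone. Put $v=R_nh$ and take $u=(1-s)v+\Pi_n\varepsilon$, with $0<s<1$. This gives
$$W_n\ge(1-s^2)\|v\|^2+\|\Pi_n\varepsilon\|^2+2s\langle v,\Pi_n\varepsilon\rangle+2(1-s)\langle v,\varepsilon\rangle .$$
For every $u$ in the cone, the projection property and Lemma 2(i) give $\langle u,\Pi_n\varepsilon\rangle\ge\langle u,\varepsilon\rangle_+$. Each sampled $\psi_k$ occurring in $S$ has residual norm $1+o(1)$. For a trend as in Step 1, it follows that
$$E\langle v,\Pi_n\varepsilon\rangle\ge(1-o(1))a_1L/\sqrt{2\pi}\ge a_1L/3 .$$
Both inner products in the bound for $W_n$ are $\|v\|$-Lipschitz in $\varepsilon$. Taking $s=a_1/12$, we obtain under $Q_n$
$$W_n\ge\delta_n+(c+a_1^2/36)L-O_p(\sqrt L).\tag{13}$$

*Step 3: a trend that is missed.* The convex residual sum of squares cannot decrease when an observation is added. Hence
$$W_n\le W_{n-1}+\zeta_n^2,\tag{14}$$
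where $\zeta_n$ is the standardised recursive residual of the linear fit. Under the null this gives $\delta_n\le\delta_{n-1}+1$. As $0\le\delta_n=O(L)$, only $o(T)$ dates have $\delta_{n-1}>\delta_n+\sqrt L$.

By (12), a fraction of the dates $n\in(T/2,T]$ that is bounded away from zero have $Q_n(\tau\le n)\le(1+\alpha)/2$. Choose one that also has $\delta_{n-1}\le\delta_n+\sqrt L$. By (13),
$$z_{n,T}\ge\delta_n+(c+a_1^2/36-o(1))L .$$

Set $c_{\rm LR}=c_*+a_1^2/72$, and take $c>c_*-a_1^2/72$. Consider a single break at $n-1$, scaled so that $\Lambda_n=c_{\rm LR}L$. The data before $n$ follow the null, so $P(\tau<n)\le\alpha$. At date $n$ we have $\zeta_n\sim N(\sqrt{c_{\rm LR}L},1)$, and (14) gives
$$W_n\le\delta_n+c_{\rm LR}L+O_p(\sqrt L).$$
This is below $z_{n,T}$ with probability tending to one. ∎

### Break scans against continuous curvature

Theorem 3 rests on a deterministic inequality. It says that the best single break explains at least as much as the whole trend had accumulated slightly earlier.

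**Lemma 4.** *If $H$ is a nonnegative combination of the $\psi_k$ with $k\le1$, then*
$$\int_{1/52}^1H(r)^2\,dr\le\max_{1/52\le k\le1}\langle H,\psi_k\rangle^2 .$$

*Proof.* Put $r_0=1/52$ and $\theta(k)=(1-r_0/k)_+^3$. For $r_0<k\le k'$, we have $(k-r_0)/(k'-r_0)\le k/k'$. By (4),
$$\int_{r_0}^\infty\psi_k\psi_{k'}=\sqrt{\theta(k)\theta(k')}\,\rho(k-r_0,k'-r_0)\le\frac{\theta(k)+\theta(k')}2\,\rho(k,k').$$
The integral vanishes if $k\le r_0$. Write $H=\sum_k\mu_k\psi_k$, and let $M$ be the maximum of $\langle H,\psi_k\rangle$ over $[r_0,1]$. Summing gives
$$\int_{r_0}^1H^2\le\sum_k\mu_k\theta(k)\langle H,\psi_k\rangle\le M\sum_k\mu_k\theta(k).$$
It suffices to show that $\theta(k)\le\rho(k,0.64)$ for all $k\le1$. The last sum is then at most $\langle H,\psi_{0.64}\rangle\le M$.

For $k\ge0.64$, we have $\rho(k,0.64)\ge0.944>(51/52)^3\ge\theta(k)$.

For $k=0.64u$ with $u\le1$, note that $r_0/0.64>0.03$. It is enough that
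$$(1-0.03/u)^3\le\tfrac12\sqrt u\,(3-u),\qquad0.03<u\le1 .$$
The logarithm of the right side divided by the left has derivative
$$\frac{-3(u-0.25)(u-0.84)}{2u(3-u)(u-0.03)} .$$
Its minimum is therefore at $u=0.25$ or $u=1$. At these points the inequality reads $0.88^3<0.6875$ and $0.97^3<1$. ∎

*Proof of Theorem 3.* By (1), each $Z_{k,n}$ has variance at most one. Scale $i$ has at most $4L^2T/2^i$ pairs, and there are at most $2L$ scales. The Gaussian tail bound $e^{-z_i^2/2}$ gives level $\alpha$.

Interpolate $p$ linearly and put $F(s)=\int_0^sp^2$. Since $p(s)/s$ is nondecreasing, so is $F(s)/s^3$. Also,
$$F(d)\le\sum_{t\le d}p_t^2\le F(d+1).$$
We shall use that the least-squares line of $u_{n-j}$ on $[1,n]$ is uniformly $O(j^2/n)$.

*Part (a).* Let $q$ be the grid spacing at the scale containing $2D$. Then $q=o(D)$, and all finer spacings divide $q$. Choose a multiple $n$ of $q$ with $m=n-\nu\in[1.0198D,1.02D]$. Since $1.0198\cdot51/52>1$, there is an absolute $a>0$ such that, for large $T$,
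$$F(51m/52)\ge(1+a)F(D+1)\ge2(1+a)\sigma^2\log(T/D).$$
Apply Lemma 4 to $H(r)=\sqrt m\,p(m(1-r))$. It gives $j\in[m/52,m]$ with
$$\sqrt3\,j^{-3/2}\int_{m-j}^mp(s)(s-m+j)\,ds\ge\sigma\{2(1+a)\log(T/D)\}^{1/2}.$$
Round $j$ up to a multiple of $q$ and replace the integral by the sum over dates. Neither operation decreases the inner product, and the normalisation changes by a factor $1+o(1)$.

Both $p_{t-\nu}$ and $u_{n-j}$ are nondecreasing on $(\nu,n]$. By Chebyshev's sum inequality, their inner product is at least $j^2(2m)^{-1}\sum_{t\le m}p_t$. Removing the line therefore changes it by a fraction $O(m/n)=o(1)$, and it does not increase the norm of $u_{n-j}$.

The mean of $Z_{n-j,n}$ is thus at least $\{(2+2a-o(1))\log(T/D)\}^{1/2}$. Its critical value is $\{(2+o(1))\log(T/D)\}^{1/2}$, because $j\asymp D$ and $\log(T/D)\ge\epsilon L$. This proves (a).

*Part (b).* We use the window argument of Lai [9]. Take the AR(1) errors with $\sigma_1^2=(1-\eta)\sigma^2$. Put $d=\lfloor(1-\eta)D\rfloor$ and $J=\lceil\phi/(1-\phi)\rceil$. By convexity, the shift (5) at date $\nu+t$ lies between $0$ and $p_{t+J}/\sigma_1$. For large $T$, its squared norm $V$ up to date $\nu+d$ satisfies
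$$V\le\frac{F(d+J+1)}{\sigma_1^2}\le\frac{(1-\eta)^3+o(1)}{\sigma_1^2}F(D-1)\le2(1-\eta)\log(T/D).$$
Let $P_0$ be the law under the fixed line. The log-likelihood ratio up to $\nu+d$ is $N(V/2,V)$ under $P_\nu$, so
$$P_\nu(\nu<\tau\le\nu+d)\le(T/D)^{1-\eta/2}P_0(\nu<\tau\le\nu+d)+o(1).$$
The null probabilities on the right sum over $\nu$ to at most $d$. The average of the left side therefore tends to zero. Finally, $P_\nu(\tau\le\nu)\le\alpha$.

*Part (c).* Take $H=\frac{3\sqrt3}8(\psi_1+\psi_{1/9})$. By (4), $\|H\|^2=5/4$. For $1/9\le k\le1$, put $s=\sqrt k+1/(3\sqrt k)\ge2/\sqrt3$. Then
$$\langle H,\psi_k\rangle=\tfrac{3\sqrt3}8(2s-s^3/2)\le1 .$$
Outside that range both correlations decrease, so the bound holds for all $k$. On $(0,1/9)$ we have $H(r)=4.5-31.5r$, which gives $\int_{0.013}^1H^2>1.009$.

Let $m=\lfloor\sqrt T\rfloor$ and $a_T^2=2\log(T/m)/1.005$. Set $p_t=\sigma a_Tm^{-1/2}H(1-t/m)$ for $t\le m$, continued linearly. For large $T$, (3) gives $D\asymp m$ and $D\le0.987m$, so that $1.013D<m$. It remains to show that a rejection at a date $n\in(\nu,\nu+m]$ has vanishing probability. Write $j=n-k$.

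Suppose first that $m/L^2\le j\le mL^2$. Since $p$ is nondecreasing, its inner product with $u_{n-j}$ is largest at $n=\nu+m$. Discretisation and removal of the line change the standardised mean by $o(a_T)$. The mean of $Z_{k,n}$ is thus at most $(1+o(1))a_T$, while its critical value is $(\sqrt{1.005}+o(1))a_T$. There are only $L^{O(1)}$ such pairs, so none rejects with probability tending to one.

For the other pairs, $\|R_nu_k\|\asymp j^{3/2}$ because $j\le n/2$. Their means are
$$O\big(a_T\min(j/m,m/j)^{1/2}\big)=O(L^{-1/2}).$$
Each therefore rejects with probability $O(e^{-z_i^2/2})$. Scale $i$ has at most $2L(m/q_i+1)$ pairs ending in $(\nu,\nu+m]$. The total probability is $O(m/T+L^{-2})=o(1)$. ∎

### Curvature over the whole window

*Proof of Theorem 4.* The sequences $g_\delta(t)$ and $n^\delta g_\delta(t/n)$ differ by a line. On $[0,1]$, the functions $g_\delta$ with $\delta\in[1,10]$ form a compact family of continuous, strictly convex functions. The argument of Lemma 2(i) shows that each has a strictly positive residual inner product with the quadratic.

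For large $n$, the unit vector $R_ng_\delta/\|R_ng_\delta\|$ therefore has two properties, uniformly in $\delta$. Its entries are $O(n^{-1/2})$, and its inner product with the sequence $t^2$ is at least a constant times $n^{5/2}$.

Under $P_\nu$, each standardised statistic has mean zero for $n\le\nu$. For $\nu<n\le\nu+d$, its mean is at most
$$s=A_1\sigma^{-1}T^{-1/2}\sum_{t\le d}p_t ,$$
with $A_1$ absolute. Now consider the quadratic trend $A_2\sigma s\,t^2/T^{5/2}$, with $A_2$ a large absolute constant. Under it, each mean is nonnegative at all dates and at least $s$ for $n\ge T/4$.

With the same errors in both models, rejection by date $\nu+d$ under $P_\nu$ implies rejection under this quadratic trend. The quadratic has Euclidean norm $O(\sigma s)$, and $f$ is bounded away from zero. Its law is therefore within $O(s)$ of the null in total variation. The rejection probability is at most $\alpha+O(s)$. ∎
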